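# A curse of dimensionality in the time discretization of Bayesian filters: long-horizon bounds for deep splitting and Euler–Maruyama

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the time step of a Bayesian filter must depend on the state dimension $d$ and the number $K$ of observations. The signal has identity diffusion matrix and a drift of size $O(\sqrt d)$ whose first three derivatives are bounded independently of $d$. Every coordinate is observed in Gaussian noise. We consider the deep splitting filter of Bågmark, Andersson, Larsson and Rydin, with exact regressions and $N\ge Cd^2$ steps between observations. After normalization, its expected total variation error is $O(d\sqrt{K/N})$. The main result is that $N$ may have to keep growing with $K$ up to horizons exponential in $d$. For infinitely many $d$ we construct a stationary signal in this class such that, for every $Cd^2\le N\le e^{d/12}$, the expected error reaches $1/5$ within $N/d$ observations. The exact filter of the Euler–Maruyama chain fails on the same signal within $N^2/d$ observations. In contrast, for every signal in the class, deep splitting approximates each coordinate of the filter mean (under a truncated loss) and the characteristic function at each fixed frequency with time-averaged error of order almost $d/\sqrt N$, uniformly in $K$. The construction uses good quantum LDPC codes to hide a long-lived bit from the observations.

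## 1. Introduction

An online filter should remain accurate for many observations, often in a high-dimensional state space. When the signal is a diffusion, the prediction step is usually discretized in time. Discussions of the curse of dimensionality concentrate on the number of particles, grid points or network parameters. The time step appears harmless, since for Lipschitz coefficients on a fixed interval a step size polynomial in $1/d$ suffices to simulate the signal.

Bågmark, Andersson, Larsson and Rydin [2] built a filter for high dimensions on the deep splitting method [4]. They proved that its unnormalized density converges with order one in the time step. The constant in their proof grows geometrically with the number of observations, and its dependence on $d$ is not tracked. In their one-dimensional experiments, which use direct observations of the state, the error levels off in time. Related experiments in higher dimension and over longer horizons appear in [3]. This raises the question studied here. Does the normalized filter satisfy an error bound that is uniform in time and polynomial in the dimension?

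Time-uniform approximation results usually rest on the filter forgetting its past; see [7, 8, 9, 13]. Rates derived from minorization conditions typically deteriorate with $d$. Dimension-free forgetting is known for affine drifts with log-concave likelihoods [22] and, locally, for weakly interacting lattice models [20]. Rebeschini and van Handel [21] showed that forgetting can fail in infinite dimension, using observations that are blind to a global symmetry. Direct observations have no such symmetry. In finite dimension they give stability for very general signals [12], though without a rate.

We show that the answer is negative for the filtering distribution, even with direct observations, and positive in time average for its mean and characteristic function.

### 1.1. Problem formulation

Fix $\Delta,R>0$, and put $t_k=k\Delta$ and $T=K\Delta$. The model is
$$
dS_t=\mu(S_t)\,dt+dB_t,\qquad S_0\sim q_0,\qquad Y_k=S_{t_k}+\sqrt R\,\eta_k,\quad k=0,\dots,K. \tag{1}
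$$
Here $B$ is a Brownian motion in $\mathbb R^d$, the $\eta_k$ are standard Gaussian vectors, and all sources of randomness are independent. The filter $\pi_k$ is the conditional law of $S_{t_k}$ given $Y_{0:k}$. Each observation interval is divided into $N$ steps of length $\tau=\Delta/N$. All integrals and regressions in the schemes are taken to be exact, so time discretization is the only source of error.

Our main result is Theorem 2.2. It gives a drift with dimension-free derivative bounds for which time-uniform accuracy fails at every $Cd^2\le N\le e^{d/12}$. This holds for deep splitting and also for the Euler–Maruyama filter, which is the infinite-particle limit of a bootstrap particle filter with Euler–Maruyama propagation. To our knowledge, no lower bound of this kind was known for the time step of a filter.

The drift has two parts. The first is a gradient diffusion that stays in one of two distant regions for an exponentially long time, while the observations reveal almost nothing about which. The second rotates some additional coordinates by whole turns between observations, in one of the two regions only. The exact filter does not see this rotation. Both schemes integrate it slightly wrongly and accumulate the discrepancy as evidence against that region.

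Several ingredients are borrowed. The first part is a continuous version of classical topological order [5]. It uses the good quantum LDPC codes of [17], which followed [19], and their clustering property from [1]. Energy barriers for such codes give slow Gibbs dynamics, as in [14]. Treating information leakage as a phase error is an idea from [16]. The upper bounds use Girsanov's theorem, relative entropy accounting as in [6], and quantitative versions of deconvolution arguments related to [12, 15]. Lemma 4.3 adapts an entropy estimate from [18].

Section 2 defines the schemes and states the results. Section 3 proves the upper bounds and Section 4 the lower bounds.

## 2. The discretized filters and main results

### 2.1. Notation

We write $|x|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|D^j\mu\|$ for the operator norm of the $j$th derivative as a multilinear map. The Laplacian is $\nabla^2$, and $\gamma_t$ is the density of $\mathcal N(0,tI)$. The total variation distance is $\|\nu-\nu'\|_{\rm TV}=\sup_A|\nu(A)-\nu'(A)|$. The Euclidean Wasserstein distance is $W_1$, and $\mathrm{KL}$ is relative entropy. We identify densities with measures and abbreviate $Y=Y_{0:K}$.

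### 2.2. Setting

For $L\ge1$, let $\mathcal M_d(L)$ be the class of smooth drifts satisfying
$$
\sup_x|\mu(x)|\le L\sqrt d,\qquad \sup_x\|D^j\mu(x)\|\le L,\quad j=1,2,3 .
$$
For example, it contains the drifts $x\mapsto C\tanh(x)$ considered in [2] when $2\|C\|\le L$. Put $g=\operatorname{div}\mu$.

For the model (1), the convergence theorem of [2] uses the auxiliary drift $-\mu$. One deep splitting step then maps $\varphi$ to
$$
(Q\varphi)(z)=\mathbb E\big[((1-\tau g)\varphi)(z-\tau\mu(z)+B_\tau)\big]=\int\varphi(x)\,q(x,z)\,dx,
$$
where
$$
q(x,z)=(1-\tau g(x))\,\gamma_\tau(z-\tau\mu(z)-x). \tag{2}
$$
The normalized **deep splitting filter** is defined by
$$
\widehat\pi_0=\pi_0,\qquad \widehat\pi_k\propto\gamma_R(Y_k-\cdot)\,Q^N\widehat\pi_{k-1}.
$$
The **Euler–Maruyama filter** $\check\pi_k$ is defined in the same way with the Markov kernel $\gamma_\tau(z-x-\tau\mu(x))$ in place of $q$. Both filters are evaluated on data from (1).

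We call $N$ *admissible* if $\tau\le c_0(Ld)^{-2}$, where $c_0\in(0,\frac12]$ is an absolute constant fixed in Lemma 3.1. Then $|\tau g|\le\frac12$, so $q$ is positive.

### 2.3. Main results

The first theorem bounds the normalized error polynomially in the dimension and the horizon.

**Theorem 2.1.** *There is an absolute constant $C$ such that, for $\mu\in\mathcal M_d(L)$, every prior $q_0$, every admissible $N$ and every $K$,*
$$
\mathbb E\|\pi_K-\widehat\pi_K\|_{\rm TV}\le CLd\Delta\sqrt{K/N}.
$$

Thus $N$ of order $Kd^2$ suffices for a fixed accuracy. The main theorem shows that the factor $K$ cannot be removed before exponentially long horizons.

**Theorem 2.2.** *For every $\Delta,R>0$ there are $L,c>0$ with the following property. For infinitely many $d$ there is a drift $\mu\in\mathcal M_d(L)$ with an invariant density, taken as the prior $q_0$, such that for every admissible $N\le e^{d/12}$:*

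*(a) there is $K\le N/d$ with*
$$\mathbb E\|\pi_K-\widehat\pi_K\|_{\rm TV}\ge\tfrac15,\qquad \mathbb E\,W_1(\pi_K,\widehat\pi_K)\ge c\sqrt d;$$

*(b) there is $K\le N^2/d$ with*
$$\mathbb E\|\pi_K-\check\pi_K\|_{\rm TV}\ge\tfrac15,\qquad \mathbb E\,W_1(\pi_K,\check\pi_K)\ge c\sqrt d .$$

The drift does not depend on $N$ or $K$. Its derivatives of each order are bounded uniformly in $d$, and the model satisfies the assumptions of [2]. By (a), an admissible $N$ that keeps the expected deep splitting error below $1/5$ during the first $K$ observations must satisfy
$$
N>\min\{Kd,\;e^{d/12}\}.
$$

The next theorem shows that this failure does not affect the mean or the characteristic function at a fixed frequency. It needs no ergodicity or stability assumption. Let $m_k$ and $\widehat m_k$ be the means of $\pi_k$ and $\widehat\pi_k$.

**Theorem 2.3.** *Let $\mu\in\mathcal M_d(L)$, let $q_0$ be arbitrary, and let $N$ be admissible. For every $\kappa\in(0,1)$, $K\ge1$, $\xi\in\mathbb R^d$ and unit vector $e$,*
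$$
\frac1K\sum_{k=1}^K\mathbb E\Big|\int e^{\mathrm i\langle\xi,x\rangle}(\pi_k-\widehat\pi_k)(dx)\Big|\le C_\kappa\, e^{R|\xi|^2/(2\kappa)}\Big(\frac{Ld\Delta}{\sqrt N}\Big)^{1-\kappa},
$$
$$
\frac1K\sum_{k=1}^K\mathbb E\min\Big\{1,\frac{|\langle e,m_k-\widehat m_k\rangle|}{\sqrt R}\Big\}\le C_\kappa\Big(\frac{Ld\Delta}{\sqrt N}\Big)^{1-\kappa},
$$
*where $C_\kappa$ depends only on $\kappa$.*

The construction also limits every filter that learns the model only from simulated paths.

**Theorem 2.4.** *For every $\Delta,R>0$ there is $L$ such that the following holds for infinitely many $d$ and all $K\le e^{d/3}$ with $T\ge1+R$. There are $\mu_\pm\in\mathcal M_d(L)$ with $\sup|\mu_+-\mu_-|\le6/\sqrt T$, and a common prior, with this property. Suppose that an estimator of $\pi_K$ receives only $Y$ and separately simulated signal paths of total duration at most $T/400$. Then its expected total variation error is at least $1/3$ for one of the two drifts.*

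**Remark 2.1.** The lower bounds are worst-case statements. The constant $L$ is large, the signal mixes slowly, and its interactions are not those of a Euclidean lattice. Nothing is claimed for non-admissible $N$. A factor $d$ remains between Theorems 2.1 and 2.2(a).

## 3. Convergence proofs

In this section $C$ denotes absolute constants.

### 3.1. Preliminaries for the analysis

We express the scheme as a change of measure on the paths of $S$. For $S_0=x$, put $\Phi(t,z)=\langle\mu(z),z-x\rangle-\frac t2|\mu(z)|^2$ and
$$
\psi=\log(1-\tau g(x))+\Phi(\tau,S_\tau)-\int_0^\tau\langle\mu(S_t),dS_t\rangle+\frac12\int_0^\tau|\mu(S_t)|^2dt .
$$
Since $q(x,z)=(1-\tau g(x))\gamma_\tau(z-x)e^{\Phi(\tau,z)}$, Girsanov's theorem gives
$$\mathbb E_x[e^\psi\varphi(S_\tau)]=\int q(x,z)\varphi(z)\,dz.$$
Let $\Lambda$ be the product of the factors $e^\psi$ over the $KN$ steps in $[0,T]$. By the Markov property,
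$$
\widehat\pi_K(A)=\frac{\mathbb E[\Lambda\mathbf 1_A(S_T)\mid Y]}{\mathbb E[\Lambda\mid Y]}. \tag{3}
$$

### 3.2. Local convergence

Set
$$
\Gamma=L^2d^{3/2}+Ld^2+\sup|g|^2\le3L^2d^2 .
$$
The separate terms of $\Gamma$ will matter in Section 4.

**Lemma 3.1.** *If $c_0$ is small enough and $N$ is admissible, then $\sup_x\mathbb E_xe^{s\psi}\le e^{C\tau^2\Gamma}$ for $|s|\le2$. Consequently, $\mathbb E\Lambda^s\le e^{CT\tau\Gamma}$.*

*Proof.* Let $A=\langle\mu,\nabla\rangle+\frac12\nabla^2$ be the generator, and put $J(t,z)=z-x-t\mu(z)$. Then
$$
\nabla\Phi=\mu+D\mu^{\top}J,\qquad \nabla^2\Phi=2g+\langle\nabla^2\mu,J\rangle-t\|D\mu\|_F^2 .
$$
With $J_t=J(t,S_t)$, Itô's formula gives $\psi=M+U$, where $M=\int_0^\tau\langle J_t,D\mu(S_t)\,dB_t\rangle$ and
$$
U=\log(1-\tau g(x))+\int_0^\tau\Big(g+\langle J_t,A\mu\rangle-\frac t2\|D\mu\|_F^2\Big)(S_t)\,dt .
$$
The assumptions on $\mu$ imply
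$$
|Ag|+\|D\mu\|_F^2\le C\Gamma,\qquad |\nabla g|+|A\mu|+\|D(A\mu)\|\le C\Gamma/d .
$$
Let $\Xi=1+(\tau d)^{-1/2}\sup_{t\le\tau}|B_t|$. Jensen's inequality over the coordinates gives $\mathbb Ee^{\Xi^2/10}\le C$. Since $\tau L^2\le1$, for $t\le\tau$ we have
$$
|S_t-x|\le\sqrt{\tau d}\,\Xi,\qquad |J_t-B_t|\le L\int_0^t|S_r-S_t|\,dr\le2\tau\sqrt d\,\Xi .
$$

We first bound the mean of $U$. We have $|\log(1-\tau g)+\tau g|\le\tau^2g^2$, and Dynkin's formula gives $|\mathbb Eg(S_t)-g(x)|\le C\tau\Gamma$. Also,
$$
\mathbb E\langle J_t,A\mu(S_t)\rangle=\mathbb E\langle B_t,A\mu(S_t)-A\mu(x)\rangle+\mathbb E\langle J_t-B_t,A\mu(S_t)\rangle
$$
has absolute value at most $C\tau\Gamma$. Together with the pathwise bounds above, this yields
$$
|\mathbb EU|\le C\tau^2\Gamma,\qquad |U|\le C\tau^{3/2}\Gamma\,\Xi,\qquad \langle M\rangle\le C\tau^2\Gamma\,\Xi^2 .
$$

Put $V=2s^2\langle M\rangle+2sU$. Since $\mathbb Ee^{2sM-2s^2\langle M\rangle}\le1$, the Cauchy–Schwarz inequality gives $\mathbb Ee^{s\psi}\le(\mathbb Ee^V)^{1/2}$. We have $|V|\le C\tau^{3/2}\Gamma\,\Xi^2$ and $\tau\Gamma\le3c_0$. For small $c_0$, therefore,
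$$
\mathbb Ee^V\le1+\mathbb EV+\mathbb E[V^2e^{|V|}]\le1+C\tau^2\Gamma+C\tau^3\Gamma^2\le1+C\tau^2\Gamma .
$$
The bound on $\Lambda$ follows by successive conditioning. ∎

### 3.3. Global convergence

*Proof of Theorem 2.1.* By (3),
$$
\widehat\pi_K(A)-\pi_K(A)=\mathbb E\big[(\Lambda-1)(\mathbf 1_A(S_T)-\widehat\pi_K(A))\mid Y\big].
$$
The expected error is therefore at most $\mathbb E|\Lambda-1|$. Let $a=CT\tau\Gamma$ be the exponent in Lemma 3.1. We may assume $a\le1$. Since $\mathbb E\Lambda\ge1/\mathbb E\Lambda^{-1}\ge e^{-a}$, we obtain $\mathbb E(\Lambda-1)^2\le e^a-2e^{-a}+1\le4a$. ∎

For Theorem 2.3 we pass from forecasts of the next observation to posteriors, with constants independent of the dimension.

**Lemma 3.2.** *Let $\nu,\widehat\nu$ be probability measures on $\mathbb R^d$. Put $f=\gamma_R*\nu$, $\widehat f=\gamma_R*\widehat\nu$ and $\delta=\|f-\widehat f\|_{\rm TV}$. Let $\nu^y\propto\gamma_R(y-\cdot)\nu$ and $\widehat\nu^y\propto\gamma_R(y-\cdot)\widehat\nu$ be the posteriors, with means $m(y)$ and $\widehat m(y)$. For $\kappa\in(0,1)$, $\xi\in\mathbb R^d$ and $|e|=1$,*
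$$
\int f(y)\Big|\int e^{\mathrm i\langle\xi,x\rangle}(\nu^y-\widehat\nu^y)(dx)\Big|dy\le4e^{R|\xi|^2/(2\kappa)}\delta^{1-\kappa},
$$
$$
\int f\,\min\{1,R^{-1/2}|\langle e,m-\widehat m\rangle|\}\,dy\le C_\kappa\delta^{1-\kappa}.
$$

*Proof.* The function $F(z)=(f-\widehat f)(\cdot+ze)$ extends to an entire function of $z$ with values in $L^1(\mathbb R^d)$. Its norm equals $2\delta$ on the real axis and is at most $2e^{(\operatorname{Im}z)^2/(2R)}$ everywhere. The three lines theorem, on a strip of height $|\operatorname{Im}z|/\kappa$, gives
$$
\|F(z)\|_1\le2\delta^{1-\kappa}e^{(\operatorname{Im}z)^2/(2\kappa R)}. \tag{4}
$$
For $\xi\ne0$, take $e=\xi/|\xi|$. Expanding the Gaussian density shows that
$$
\Big|\int e^{\mathrm i\langle\xi,x\rangle}\gamma_R(y-x)(\nu-\widehat\nu)(dx)\Big|=e^{-R|\xi|^2/2}\,|F(\mathrm iR|\xi|)(y)| .
$$
The integrand in the first claim is at most this quantity plus $|f-\widehat f|(y)$. The first claim thus follows from (4).

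For the second claim, Cauchy's estimate and (4) give $\sqrt R\,\|F'(0)\|_1\le C_\kappa\delta^{1-\kappa}$. Since $m(y)=y+R\nabla\log f(y)$,
$$
\widehat f\,\langle e,m-\widehat m\rangle=RF'(0)-(f-\widehat f)\langle e,m-y\rangle .
$$
Under $f$, the variable $u=R^{-1/2}\langle e,m-y\rangle$ is a conditional expectation of a standard Gaussian variable. Hence $\int_{|u|>a}f\le2e^{-a^2/2}$. On $\{|u|\le a\}$ we replace $f$ by $\widehat f$ and use the last identity. The integral in the second claim is then at most
$$2e^{-a^2/2}+2\delta+C_\kappa\delta^{1-\kappa}+2a\delta .$$
Take $a=\sqrt{2\log(1/\delta)}$. ∎

*Proof of Theorem 2.3.* Let $f_k$ be the conditional density of $Y_k$ given $Y_{0:k-1}$. Put
$$c_k=\int Q^N\widehat\pi_{k-1},\qquad \widehat f_k=c_k^{-1}\,\gamma_R*Q^N\widehat\pi_{k-1}.$$
Lemma 3.1 gives $c_k\le e^{C\Delta\tau\Gamma}$. Multiplying the normalizing constants of the two recursions gives
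$$
\prod_{k=1}^K\frac{c_k\widehat f_k(Y_k)}{f_k(Y_k)}=\mathbb E[\Lambda\mid Y].
$$
Taking logarithms and using Jensen's inequality, we obtain
$$
\sum_{k=1}^K\mathbb E\,\mathrm{KL}(f_k\|\widehat f_k)\le CT\tau\Gamma+\log\mathbb E\Lambda^{-1}\le CT\tau\Gamma .
$$
By Pinsker's inequality, the time average of $\mathbb E\|f_k-\widehat f_k\|_{\rm TV}^2$ is at most $CL^2d^2\Delta^2/N$. Apply Lemma 3.2 conditionally on $Y_{0:k-1}$, and then Jensen's inequality. ∎

## 4. Proofs of the lower bounds

### 4.1. Preliminaries on codes

For binary vectors, $\operatorname{wt}$ and $\operatorname{dist}$ denote Hamming weight and distance. We identify a row of a binary matrix with its support and write $\operatorname{row}G$ for the row space of $G$.

**Proposition 4.1** ([17], [1]). *There are $w\in\mathbb N$ and $\alpha,\delta>0$ such that the following holds for infinitely many $n$. There are matrices $G,H$ over $\mathbb F_2$, with $n$ columns and at most $w$ ones in each row and column, such that $HG^\top=0$ and $\ker H\ne\operatorname{row}G$. Every $s\in\mathbb F_2^n$ with $\operatorname{dist}(s,\operatorname{row}G)\le2\delta n$ satisfies:*

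*(i) if $\operatorname{wt}(Hs)\le\alpha n$, then $\operatorname{dist}(s,\operatorname{row}G)\le\delta n$;*

*(ii) if $Hs=0$, then $s\in\operatorname{row}G$.*

*The same statements hold with $G$ and $H$ exchanged.*

These are the check matrices of the quantum Tanner codes. Statement (ii) is their linear distance [17, Theorem 2]. Statement (i) is the clustering of approximate codewords, Property 1 in [1], which is proved there for these codes.

### 4.2. A diffusion with two hidden regions

For parameters $\lambda,\beta>0$ and $x\in\mathbb R^n$, write $u_i=\tanh(\lambda x_i)$ and define
$$
\mathcal E(x)=\sum_{c\text{ row of }H}\Big(1-\prod_{i\in c}u_i\Big)+\sum_{i=1}^n(1-u_i^2),\qquad W(x)=\sum_{i=1}^n\log\cosh(\lambda x_i)+\beta\,\mathcal E(x).
$$
Let $\mu_0=-\nabla W$. Let $X$ be the stationary reversible diffusion $dX=\mu_0(X)\,dt+dB$, whose invariant density is $\rho\propto e^{-2W}$.

Each component of $\mu_0$ is a polynomial in boundedly many $u_i$, and each $u_i$ occurs in boundedly many components. Hence $|\mu_0|+|\nabla\mathcal E|\le C\sqrt n$ and $\|D^j\mu_0\|\le C_j$ for $j\ge1$, with constants independent of $n$.

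A vector $s\in\mathbb F_2^n$ acts on $\mathbb R^n$ by $s\circ x=((-1)^{s_i}x_i)_i$. Both $\mathcal E$ and $W$ are invariant under $\ker H$.

**Choice of $\beta$.** Put $\varepsilon=\min\{\alpha/4,\delta/5,1\}$. When $\beta=0$, the $u_i$ are independent and uniform on $(-1,1)$ under $\rho$. Moreover, $0\le\mathcal E\le(w+2)\sum_i(1-u_i)$. We bound the normalizing constant from below by restricting to the event that all $u_i\ge1-\varepsilon/(2w+4)$. This gives
$$
\rho(\mathcal E>\varepsilon n)\le\big(4(w+2)\varepsilon^{-1}e^{-\beta\varepsilon}\big)^n\le e^{-n} \tag{5}
$$
for a large $\beta$, which we now fix independently of $\lambda$ and $n$.

**The regions.** On $\mathcal S=\{s:\operatorname{wt}(Hs)\le\alpha n/2\}$, declare $s\sim s'$ if $\operatorname{dist}(s+s',\operatorname{row}G)\le\delta n$. By (i), this is an equivalence relation, and inequivalent vectors differ in more than $2\delta n$ places.

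Fix $\ell\in\ker H\setminus\operatorname{row}G$. By (ii), adding $\ell$ is an involution on the classes without fixed points. Choosing one class from each pair splits $\mathcal S$ into $\mathcal S_+$ and $\mathcal S_-=\mathcal S_++\ell$. Let $s(x)\in\mathbb F_2^n$ record the signs of $x$, and put
$$
\Omega_\pm=\{x:\mathcal E(x)\le2\varepsilon n,\ s(x)\in\mathcal S_\pm\}.
$$

If $\mathcal E(x)\le2\varepsilon n$, then $\operatorname{wt}(Hs(x))\le\mathcal E(x)\le\alpha n/2$. Also, at most $\delta n$ coordinates satisfy $|\lambda x_i|\le1$, because $1-\tanh^2 1>2/5$. In particular, the sign assigned to a zero coordinate does not affect membership in $\Omega_\pm$. It follows that
$$
\Omega_+\cup\Omega_-=\{\mathcal E\le2\varepsilon n\},\qquad \inf_{x\in\Omega_+,\,x'\in\Omega_-}|x-x'|\ge r\sqrt n,\quad r=\sqrt\delta/\lambda. \tag{6}
$$
The function $\vartheta=\mathbf 1_{\Omega_+}-\mathbf 1_{\Omega_-}$ is even under each row of $G$ and odd under $\ell$.

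The next lemma is the central step. It says that observations of all coordinates do not reveal the region.

**Lemma 4.1.** *Let $Y^x$ be the observations of $X$ as in (1). If $\lambda$ is large enough, depending on $\Delta$ and $R$ but not on $n$, then*
$$
\mathbb E\big|\mathbb E[\vartheta(X_T)\mid Y^x]\big|\le Ce^{-n/2},\qquad K\le e^{n/2}.
$$

*Proof.* Passing to $\lambda X_{t/\lambda^2}$, we may take $\lambda=1$, with observation parameters $\Delta'=\lambda^2\Delta$ and $R'=\lambda^2R$ as large as we wish. The constants below do not depend on $\Delta'$, $R'$ or $n$.

Let $P_t$ be the symmetric semigroup of $X$ on $L^p(\rho)$. The density $\rho$ is at most $e^{Cn}$ times a product of densities with exponential tails. Hence there is a constant $C_1$ such that $\mathcal D=\{x:\sum_i|x_i|\le C_1n\}$ satisfies $\rho(\mathcal D^c)\le e^{-n}$.

*Step 1: decomposition by symmetry.* For $\zeta\in\mathbb F_2^n$, let
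$$
\mathcal H_\zeta=\{f\in L^2(\rho):f(s\circ x)=(-1)^{\zeta\cdot s}f(x)\text{ for all }s\in\ker H\}.
$$
This space and the vector $G\zeta$ depend only on $\zeta$ modulo $\operatorname{row}H$. The distinct spaces form an orthogonal decomposition of $L^2(\rho)$, and $P_t$ preserves each of them.

Let $f\in\mathcal H_\zeta$, and let $a$ be a row of $G$ with $a\cdot\zeta=1$. Given the coordinates outside $a$, the law of $x_a$ is symmetric under $x_a\mapsto-x_a$, and $f$ is odd under this map. So $f$ has conditional mean zero.

This conditional law is a uniformly bounded perturbation of a product of at most $w$ copies of the log-concave density $\frac12\cosh^{-2}$. It therefore satisfies a Poincaré inequality with a uniform constant, which gives
$$\int f^2\rho\le C\sum_{i\in a}\int|\partial_if|^2\rho .$$
Summing over such rows yields $\operatorname{wt}(G\zeta)\int f^2\rho\le Cw\int|\nabla f|^2\rho$. Consequently,
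$$
\|P_tf\|_2\le e^{-ct\operatorname{wt}(G\zeta)}\|f\|_2,\qquad f\in\mathcal H_\zeta. \tag{7}
$$

*Step 2: truncating the prediction.* Let $\Pi$ be the orthogonal projection onto the sum of the spaces $\mathcal H_\zeta$ with $\operatorname{wt}(G\zeta)\le\alpha n$.

By Girsanov's and Itô's formulas, the transition density $p_2(x,x)$ equals $\gamma_2(0)$ times the Brownian bridge expectation of $\exp\big(\frac12\int_0^2(\nabla^2W-|\nabla W|^2)\,dt\big)$. Thus $p_2(x,x)\le e^{Cn}$. Also, $\rho\ge e^{-Cn}$ on $\mathcal D$. For $f$ supported in $\mathcal D$, reversibility and Minkowski's inequality now give
$$\|P_1f\|_2\le\sup_{x\in\mathcal D}\big(p_2(x,x)/\rho(x)\big)^{1/2}\|f\|_1\le e^{Cn}\|f\|_1 .$$
Combining this with (7), for large $\Delta'$ we obtain
$$
\|(I-\Pi)P_{\Delta'}f\|_1\le e^{Cn-c\alpha n(\Delta'-1)}\|f\|_1\le e^{-n}\|f\|_1. \tag{8}
$$

*Step 3: truncating the update.* Split each factor of $\gamma_{R'}(y-x)=\prod_i\gamma_{R'}(y_i-x_i)$ into its even and odd parts in $x_i$. Their $L^1(dy_i)$ norms are $1$ and at most $|x_i|/\sqrt{R'}$, respectively. Expand the product, and let $\widetilde\gamma(y,x)$ be the sum of the terms with at most $\delta n$ odd factors. For $x\in\mathcal D$ and large $R'$,
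$$
\int|\gamma_{R'}(y-x)-\widetilde\gamma(y,x)|\,dy\le(R')^{-\delta n/2}\prod_i(1+|x_i|)\le e^{-n}. \tag{9}
$$

*Step 4: the truncated recursion.* Define functions of $(x,y_{0:k})$ by $v_0=\mathbf 1_{\mathcal D}\gamma_{R'}(y_0-\cdot)$, $\widetilde v_0=\mathbf 1_{\mathcal D}\widetilde\gamma(y_0,\cdot)$ and
$$
v_k=\mathbf 1_{\mathcal D}\,\gamma_{R'}(y_k-\cdot)\,P_{\Delta'}v_{k-1},\qquad \widetilde v_k=\mathbf 1_{\mathcal D}\,\widetilde\gamma(y_k,\cdot)\,\Pi P_{\Delta'}\widetilde v_{k-1}.
$$
Then $v_K\,\rho(dx)\,dy$ is the joint law of the final state and the observations, restricted to the event that $X\in\mathcal D$ at all observation times. Each step of the first recursion is a contraction in $L^1(\rho\otimes dy)$. By (8) and (9), each step of the second differs from it by at most $3e^{-n}$ in operator norm. Hence
$$
\|v_K-\widetilde v_K\|_1\le(1+3e^{-n})^{K+1}-1\le Ce^{-n/2}. \tag{10}
$$

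We claim that $\widetilde v_k(\cdot,y)$ always lies in the sum of the spaces $\mathcal H_\zeta$ with $\operatorname{wt}(\zeta)\le2\delta n$. This is clear for $k=0$. Suppose it holds for $k-1$. After $\Pi P_{\Delta'}$ is applied, statement (i), with $G$ and $H$ exchanged, gives each surviving component a representative $\zeta$ of weight at most $\delta n$. Multiplication by a term of $\mathbf 1_{\mathcal D}\widetilde\gamma$ adds to $\zeta$ a vector of weight at most $\delta n$. This proves the claim.

Finally, $\vartheta$ is orthogonal to every such $\mathcal H_\zeta$. If $G\zeta\ne0$, the elements of $\mathcal H_\zeta$ are odd under a row of $G$, while $\vartheta$ is even. If $G\zeta=0$, then $\zeta\in\operatorname{row}H$ by (ii), so the elements are even under $\ell$, while $\vartheta$ is odd. Thus $\int\vartheta\,\widetilde v_K\,d\rho=0$ for every $y$. The lemma follows from (10) and $(K+1)\rho(\mathcal D^c)\le2e^{-n/2}$. ∎

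We fix such a $\lambda$. From now on, constants may depend on $\Delta,R,\lambda,\beta,w,\alpha,\delta$.

**The region persists.** Doob's inequality gives $\mathbb P(\sup_{t\le h}|B_t|>4\sqrt{hn})\le e^{-n}$. Recall that $|\mu_0|+|\nabla\mathcal E|\le C\sqrt n$. We can therefore fix $h\le\frac12$, with $\Delta/h\in\mathbb N$, such that on any given interval of length $2h$,
$$
\mathbb P\big(\mathcal E(X)\text{ varies by more than }\varepsilon n\big)\le e^{-n}. \tag{11}
$$
The same holds for the continuously interpolated Euler–Maruyama approximation of $X$. Apply (5) at multiples of $h$, and use (6), (11) and continuity. For $1\le K\le e^{n/2}$ this gives
$$
\mathbb P\big(X_{[0,T]}\subset\Omega_+\text{ or }X_{[0,T]}\subset\Omega_-\big)\ge1-Ce^{-n/2}. \tag{12}
$$

### 4.3. A rotation that the exact filter does not see

We first construct a smooth indicator of the region. Let $F$ be the convolution of the Euclidean distance to $\Omega_+$ with $\gamma_{r^2/16}$. It differs from that distance by at most $r\sqrt n/4$. Since the distance is $1$-Lipschitz, Gaussian integration by parts gives $\|D^jF\|\le C_j$ for $j\ge1$. Compose $F/(r\sqrt n)$ with a smooth step that equals $0$ below $\frac14$ and $1$ above $\frac34$. The result is a function $\theta:\mathbb R^n\to[0,1]$ with
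$$
\theta=0\text{ on }\Omega_+,\qquad \theta=1\text{ on }\Omega_-,\qquad \|D^j\theta\|\le C_j/\sqrt n\quad(j\ge1).
$$

Fix a smooth function $\phi$ with $\phi=1$ on $[0,16]$, $\phi(v)\ge4/\sqrt v$ for $v\ge16$, and $\phi(v)=5/\sqrt v$ for large $v$. Let $\omega\ge1$ be a multiple of $2\pi/\Delta$. On $\mathbb R^n\times\mathbb C^n=\mathbb R^d$, with $d=3n$, define
$$
\mu(x,z)=\Big(\mu_0(x),\ \big(-1+\mathrm i\omega\theta(x)\big)\,\phi(|z|^2/n)\,z\Big). \tag{13}
$$
We write $S=(X,Z)$ and $Y=(Y^x,Y^z)$, and we identify $\Omega_\pm$ with $\Omega_\pm\times\mathbb C^n$. Constants $C$ below are independent of $\omega$.

The map $z\mapsto\phi(|z|^2/n)z$ has norm at most $C\sqrt n$ and dimension-free derivative bounds. Hence $\|D^j\mu\|\le C_j\omega$ for all $j\ge1$, and $\mu\in\mathcal M_d(L)$ with $L=C\omega$. The rotational part of (13) is divergence free, so $|g|\le Cn$. Therefore
$$
\Gamma\le C\omega n^2\qquad\text{for }n\ge\omega^2. \tag{14}
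$$

The rotational part also preserves $x$ and $|z|$. Thus $\mu$ has the invariant density
$$q_0=\rho\otimes\rho',\qquad \rho'(z)\propto e^{-n\Psi(|z|^2/n)},\qquad \Psi(v)=\int_0^v\phi .$$
On the ball $\mathcal B=\{|z|^2\le16n\}$, the density $\rho'$ is proportional to $\gamma_{1/2}$. Under $\rho'$, the variable $|z|^2/n$ has density proportional to $v^{n-1}e^{-n\Psi(v)}$. This expression is at least $e^{-2n}$ on $[1,2]$ and at most $e^{-3n\sqrt v}$ for $v\ge16$. It follows that $\|\rho'-\gamma_{1/2}\|_{\rm TV}\le Ce^{-n}$.

**Lemma 4.2.** *Let $1\le K\le e^{n/2}$. There is a stationary Ornstein–Uhlenbeck process $O$ with drift $-z$, independent of $X$, such that the following holds outside an event of probability $Ce^{-n/2}$. On $[0,T]$, the process $X$ stays in one region and $Z$ stays in $\mathcal B$, and $Z_{t_k}=O_{t_k}$ for all $k\le K$. Moreover,*
$$
\mathbb E\big|\pi_K(\Omega_\pm)-\tfrac12\big|\le Ce^{-n/2}. \tag{15}
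$$

*Proof.* Let $B'$ be the Brownian motion driving $Z$. Couple $O_0\sim\gamma_{1/2}$ optimally with $Z_0$, independently of $X$ and $B'$, and solve
$$dO=-O\,dt+e^{-\mathrm i\omega\theta(X_0)t}\,dB'.$$
Conditionally on $X$, the driving noise is a Brownian motion. So $O$ is independent of $X$.

Gaussian tail bounds on a fixed fine time mesh, together with Doob's inequality between mesh points, show that $O$ leaves $\mathcal B$ before time $T$ with probability at most $CKe^{-n}$. Suppose that it does not, that $O_0=Z_0$, and that the event in (12) occurs. Then $Z_t=e^{\mathrm i\omega\theta(X_0)t}O_t$ on $[0,T]$, with $\theta(X_0)\in\{0,1\}$. The phase equals $1$ at all observation times.

Thus, outside the exceptional event, $Y^z$ equals a variable independent of $(X,Y^x)$. Since
$$\mathbb E\big|\mathbb E[\vartheta(X_T)\mid Y]\big|=\sup_{|\varphi|\le1}\mathbb E[\vartheta(X_T)\varphi(Y)],$$
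Lemma 4.1 and (12) give (15). ∎

In Sections 4.4 and 4.5, $N\le e^{n/4}=e^{d/12}$ is admissible. The symbol $o(1)$ denotes a quantity that tends to zero, uniformly in such $N$, when first $n\to\infty$ and then $\omega\to\infty$. Note that $\tau\omega^2\to0$ as $n\to\infty$.

It suffices to prove, for $\nu=\widehat\pi_K$ and for $\nu=\check\pi_K$ with suitable $K$, that
$$
\mathbb E\big(\pi_K(\Omega_-)+\nu(\Omega_+)-1\big)_+\ge\tfrac14-o(1). \tag{16}
$$
Indeed, any coupling of $\pi_K$ and $\nu$ gives $\Omega_-\times\Omega_+$ at least the mass inside the expectation. By (6), this mass is a lower bound for both the total variation distance and $W_1/(r\sqrt n)$. Theorem 2.2 follows by fixing a large $\omega$ and taking all sufficiently large $n$ from Proposition 4.1.

### 4.4. Failure of deep splitting

*Proof of Theorem 2.2(a).* Choose $K=\lceil N/(\omega^{3/2}\Delta^2n)\rceil$. For large $\omega$, and then large $n$, we have $K\le N/d$ and
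$$
\omega^{-3/2}\le nT\tau\le2\omega^{-3/2}. \tag{17}
$$
Let $\widehat{\mathbb P}_Y(\cdot)=\mathbb E[\Lambda\mathbf 1_{(\cdot)}\mid Y]/\mathbb E[\Lambda\mid Y]$ be the scheme's posterior on paths. By (3), its final marginal is $\widehat\pi_K$. Let $\mathcal A_\pm$ be the event that the path lies in $\Omega_\pm$, with $z\in\mathcal B$, at every grid time. Let $\mathcal A_0$ be the complement of $\mathcal A_+\cup\mathcal A_-$.

*Step 1: $\mathcal A_0$ is negligible.* By Jensen's inequality, $\widehat{\mathbb P}_Y(\mathcal A_0)\le\mathbb E[\Lambda\mathbf 1_{\mathcal A_0}\mid Y]\,\mathbb E[\Lambda^{-1}\mid Y]$. A probability is at most its square root, so the Cauchy–Schwarz inequality gives
$$
\mathbb E\,\widehat{\mathbb P}_Y(\mathcal A_0)\le(\mathbb E\Lambda^2)^{1/4}\,\mathbb P(\mathcal A_0)^{1/4}\,(\mathbb E\Lambda^{-1})^{1/2}\le Ce^{Cn/\sqrt\omega-n/8}=o(1).
$$
Here we used Lemmas 3.1 and 4.2, together with (14) and (17).

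*Step 2: factorization on $\mathcal A_\pm$.* On these events, $\theta$ has the constant value $\theta_+=0$ or $\theta_-=1$, and $g=\operatorname{div}\mu_0(x)-2n$ depends only on $x$. The prior, the likelihood and the kernel (2) therefore factorize into an $x$-part and a $z$-part. The $z$-part of the kernel is
$$\gamma_\tau\big((1+\tau-\mathrm i\tau\omega\theta_\pm)z'-z\big),$$
and its integral in $z'$ is $((1+\tau)^2+\tau^2\omega^2\theta_\pm)^{-n}$. Thus, with a common constant of proportionality,
$$
\widehat{\mathbb P}_Y(\mathcal A_\pm)\propto a_\pm(Y^x)\,b_\pm(Y^z)\,\big((1+\tau)^2+\tau^2\omega^2\theta_\pm\big)^{-nKN}. \tag{18}
$$
Here $a_\pm>0$ are the integrals of the $x$-part. The functions $b_\pm$ are the sub-probability densities of the observations of the chains
$$z'=\frac{z+B'_\tau}{1+\tau-\mathrm i\tau\omega\theta_\pm},$$
started from $\rho'$ and killed outside $\mathcal B$.

*Step 3: comparing the factors.* The $x$-part is invariant under the simultaneous action of $\ell$ on the path and the data. Hence $a_-(y)=a_+(\ell\circ y)$. Since $Y^x$ and $\ell\circ Y^x$ have the same law,
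$$
\mathbb P\big(a_-(Y^x)\le a_+(Y^x)\big)\ge\tfrac12 .
$$

Let $b$ be the true density of $Y^z$. Compare one step of the unkilled chain for $\theta_+$ with one step of $O$. Their means differ by $O(\tau^2)|z|$, and their variances have ratio $1+O(\tau)$. The relative entropy over all $KN$ steps is therefore at most $CnT\tau=o(1)$. Pinsker's inequality and Lemma 4.2 give $\|b_+-b\|_1=o(1)$.

It follows that $b_+(Y^z)\ge b(Y^z)/2$ with probability $1-o(1)$. Since $\int b_-\le1$, Markov's inequality gives $b_-(Y^z)\le\omega\,b(Y^z)$ with probability at least $1-1/\omega$.

Insert these bounds in (18). With probability at least $\frac12-o(1)$,
$$
\frac{\widehat{\mathbb P}_Y(\mathcal A_-)}{\widehat{\mathbb P}_Y(\mathcal A_+)}\le2\omega\,e^{-\omega^2nT\tau/2}\le2\omega\,e^{-\sqrt\omega/2}=o(1).
$$
By Step 1, $\widehat\pi_K(\Omega_+)\ge1-o(1)$ with probability at least $\frac12-o(1)$. Together with (15), this proves (16). ∎

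### 4.5. Failure of the Euler–Maruyama filter

The Euler–Maruyama kernel conserves mass, so we use a longer horizon. This requires a finer estimate for the first component. Let $\check X$ be the continuously interpolated Euler–Maruyama approximation of $X$, started from $\rho$. Let $s_j$ be $jh$ rounded down to a multiple of $\tau$. These times include the observation times, and for small $\tau$ their gaps lie in $[h/2,2h]$.

**Lemma 4.3.** *For $\tau$ below a constant independent of $n$, the laws of $(X_{s_j})_{s_j\le T}$ and $(\check X_{s_j})_{s_j\le T}$ are within $C\tau\sqrt{nK}$ in total variation.*

*Proof.* Let $P_t$ and $\check P_t$ be the transition kernels. Split each gap at a grid point into lengths $u,v\ge h/5$. By the chain rule for relative entropy, Pinsker's inequality and the triangle inequality, it suffices to prove, uniformly in $x$, that
$$
\mathrm{KL}(\delta_x\check P_uP_v\,\|\,\delta_xP_uP_v)+\mathrm{KL}(\delta_x\check P_u\check P_v\,\|\,\delta_x\check P_uP_v)\le Cn\tau^2. \tag{19}
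$$
For the rest of the proof, both processes start at $x$.

*The first term.* Let $A_0$ be the generator of $X$. The local error on a step $[t',t'+\tau]$ is
$$\int_{t'}^{t'+\tau}(t'+\tau-t)\big(A_0\mu_0(X_t)\,dt+D\mu_0(X_t)\,dB_t\big).$$
Locality gives $|A_0\mu_0|+\|D\mu_0\|_F\le C\sqrt n$. Itô's isometry and Gronwall's lemma therefore give $\mathbb E|X_u-\check X_u|^2\le Cn\tau^2$.

Next, let $X'$ solve the equation of $X$ from a point $x'$. Girsanov's theorem applied to $X'_t+(1-t/v)(x''-x')$ gives $\mathrm{KL}(\delta_{x'}P_v\|\delta_{x''}P_v)\le C|x'-x''|^2$. Joint convexity of relative entropy now bounds the first term of (19).

*The second term.* Write $\underline t$ for the last grid time before $t$, and put $\bar\mu_t(\cdot)=\mathbb E[\mu_0(\check X_{\underline t})\mid\check X_t=\cdot\,]$. Gyöngy's theorem [11] states that an Itô process with bounded drift and identity diffusion matrix has the same time marginals as a weak solution of the equation with this conditional drift. By Girsanov's theorem, the second term is thus at most
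$$\frac12\int_u^{u+v}\mathbb E|\bar\mu_t-\mu_0|^2(\check X_t)\,dt.$$
Componentwise Taylor expansion and locality give
$$
\mu_0(\check X_{\underline t})-\mu_0(\check X_t)=-D\mu_0(\check X_t)(B_t-B_{\underline t})+\varrho_t,\qquad \mathbb E|\varrho_t|^2\le Cn\tau^2 .
$$
Let $\check p_t$ be the density of $\check X_t$ and $I_t=\int|\nabla\log\check p_t|^2\check p_t$ its Fisher information. Gaussian integration by parts gives
$$\mathbb E[B_t-B_{\underline t}\mid\check X_t]=-(t-\underline t)\nabla\log\check p_t(\check X_t).$$
The integrand above is therefore at most $C\tau^2(n+I_t)$.

It remains to bound $I_t$. A step of length $s\le\tau$ first applies the diffeomorphism $x\mapsto x+s\mu_0(x)$ and then convolves with $\gamma_s$. Each $\partial_iD\mu_0$ has boundedly many nonzero entries, so $|\nabla\log\det(I+sD\mu_0)|\le Cs\sqrt n$. By the change of variables formula, the diffeomorphism takes Fisher information $I_t$ to at most $e^{Cs}\max\{I_t,n\}$.

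Stam's inequality states that reciprocal Fisher information is superadditive under convolution [10]. For grid times $t>0$ it gives
$$
n/I_{t+s}\ge e^{-Cs}\min\{n/I_t,1\}+s .
$$
During the first step, $n/I_s=s$. Induction gives $n/I_t\ge te^{-Ct}$ for $t\le1$. Hence $I_t\le Cn$ on $[u,u+v]$, which proves (19). ∎

*Proof of Theorem 2.2(b).* Choose $K=\lceil(\omega^2\tau^2n)^{-1}\rceil$. For large $\omega$, and then large $n$,
$$K\le N^2/d\le e^{n/2},\qquad \omega^{-2}\le nK\tau^2\le2\omega^{-2}.$$
Also, $K\to\infty$ as $n\to\infty$. Let $\check{\mathbb P}$ be the law of the Euler–Maruyama chain $(\check X,\check Z)$ for (13) together with its observations. Under $\check{\mathbb P}$, the measure $\check\pi_K$ is the exact filter.

*Step 1: reduction to linear chains.* By Lemma 4.3, (5) and (11), the process $\check X$ stays in one region with probability $1-o(1)$. Up to a further event of probability $o(1)$, the chain $\check Z$ then agrees with the corresponding one of the linear chains
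$$
z^\pm_{j+1}=(1-\tau+\mathrm i\tau\omega\theta_\pm)z_j^\pm+B'_{(j+1)\tau}-B'_{j\tau},\qquad z_0^\pm\sim\gamma_{1/2},
$$
which are independent of $\check X$. Indeed, the variance of each real coordinate of $z_j^\pm$ increases from $\frac12$ to
$$\big(2-\tau(1+\omega^2\theta_\pm)\big)^{-1}\le1.$$
Each linear chain therefore leaves $\mathcal B$ with probability at most $(KN+1)e^{-n}=o(1)$.

*Step 2: true data resemble data from $\Omega_+$.* At the observation times, $z^+$ and $O$ are Gaussian autoregressions whose coefficients and innovation variances differ by $O(\tau)$. Their relative entropy is at most $CnK\tau^2=o(1)$. By (15), Step 1 and Lemmas 4.2 and 4.3, uniformly over measurable $0\le\varphi\le1$,
$$
\begin{aligned}
\mathbb E\varphi(Y)&=2\,\mathbb E[\varphi(Y);\,X_T\in\Omega_+]+o(1)\\
&=2\,\check{\mathbb E}[\varphi(Y);\,\check X_T\in\Omega_+]+o(1)\le2\,\check{\mathbb E}\varphi(Y)+o(1).
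\end{aligned} \tag{20}
$$

*Step 3: true data rule out $\Omega_-$ under the scheme.* Consider the statistic
$$
\Sigma=\frac1{2nK}\sum_{k=1}^K|Y_k^z|^2-R-\frac12 .
$$
For observations of $O$ its mean is zero. For observations of $z^-$ its mean is at least $\tau\omega^2/5$ when $n$ is large. This is because the limiting variance exceeds $\frac12$ by at least $\tau\omega^2/4$ and is approached at least as fast as $e^{-t}$.

In both cases there are $n$ independent complex Gaussian components, whose covariances decay at least as fast as $e^{-|t-t'|/2}$. Hence $\operatorname{Var}\Sigma\le C/(nK)\le C\tau^2\omega^2$. For the event $\mathcal G=\{\Sigma\le\tau\omega^2/10\}$, Chebyshev's inequality gives
$$
\mathbb P(\mathcal G)=1-o(1),\qquad \check{\mathbb P}(\mathcal G,\ \check X_T\notin\Omega_+)=o(1).
$$
Apply (20) with $\varphi=\mathbf 1_{\mathcal G}\,\check\pi_K(\Omega_+^c)$. This gives $\mathbb E\,\check\pi_K(\Omega_+)=1-o(1)$. Together with (15), it proves (16), even with $\frac12$ in place of $\frac14$. ∎

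### 4.6. Filters trained by simulation

*Proof of Theorem 2.4.* Take $d=n+1$. Adjoin to $X$ one coordinate
$$
dV=\pm\frac3{\sqrt T}\big(1-2\theta(X)\big)dt+dB',\qquad V_0\sim\mathcal N(0,1),
$$
with $V_0$ independent of $X$. This defines $\mu_\pm\in\mathcal M_d(L)$, with $L$ independent of $n$ and $K$. Here $o(1)$ refers to $n\to\infty$.

Put $\sigma=\vartheta(X_T)$. By (12), outside an event of probability $o(1)$, we have $\sigma\in\{-1,1\}$ and the observations of $V$ are
$$Y_k^v=\pm\frac{3\sigma t_k}{\sqrt T}+\text{noise independent of }(X,Y^x).$$
By Lemma 4.1, the laws of $(Y^x,\sigma)$ and $(Y^x,-\sigma)$ are within $o(1)$ in total variation. So are the laws of $Y$ under $\mu_+$ and $\mu_-$.

By Girsanov's theorem, the two laws of the training data have relative entropy at most $\frac12\cdot\frac{36}T\cdot\frac T{400}=0.045$. By Pinsker's inequality, the two laws of the estimator's entire input are within $0.15+o(1)$ in total variation.

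Let $\widehat\sigma$ be the sign of $Y_K^v$. The noise in $Y_K^v$ is Gaussian with variance $T+1+R\le2T$. Hence, under $\mu_\pm$, we have $\sigma=\pm\widehat\sigma$ with probability at least $0.97-o(1)$. Equivalently, $\mathbb E_\pm\pi_K(\Omega_{\pm\widehat\sigma})\ge0.97-o(1)$.

For any estimator $\nu$, the closeness of the input laws gives
$$
\mathbb E_+\nu(\Omega_{\widehat\sigma})+\mathbb E_-\nu(\Omega_{-\widehat\sigma})\le1.15+o(1).
$$
The two expected errors therefore sum to at least $0.79-o(1)$, which exceeds $2/3$ for large $n$. ∎

## References

[1] A. Anshu, N. P. Breuckmann, and C. Nirkhe. NLTS Hamiltonians from good quantum codes. *Proc. 55th ACM STOC*, 2023.

[2] K. Bågmark, A. Andersson, S. Larsson, and F. Rydin. A convergent scheme for the Bayesian filtering problem based on the Fokker–Planck equation and deep splitting. *arXiv:2409.14585*, 2024.

[3] K. Bågmark and F. Rydin. High-dimensional Bayesian filtering through deep density approximation. *arXiv:2511.07261*, 2025.

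[4] C. Beck, S. Becker, P. Cheridito, A. Jentzen, and A. Neufeld. Deep splitting method for parabolic PDEs. *SIAM J. Sci. Comput.*, 43:A3135–A3154, 2021.

[5] C. Castelnovo and C. Chamon. Topological order and topological entropy in classical systems. *Phys. Rev. B*, 76:174416, 2007.

[6] J. M. C. Clark, D. L. Ocone, and C. Coumarbatch. Relative entropy and error bounds for filtering of Markov processes. *Math. Control Signals Systems*, 12:346–360, 1999.

[7] D. Crisan, A. López-Yela, and J. Míguez. Stable approximation schemes for optimal filters. *SIAM/ASA J. Uncertain. Quantif.*, 8:483–509, 2020.

[8] P. Del Moral and M. Gerber. A perturbation theory for Feynman–Kac models and their particle interpretations. *arXiv:2610.21587*, 2026.

[9] P. Del Moral and A. Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.*, 37:155–194, 2001.

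[10] A. Dembo, T. M. Cover, and J. A. Thomas. Information theoretic inequalities. *IEEE Trans. Inform. Theory*, 37:1501–1518, 1991.

[11] I. Gyöngy. Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields*, 71:501–516, 1986.

[12] R. van Handel. Discrete time nonlinear filters with informative observations are stable. *Electron. Commun. Probab.*, 13:562–575, 2008.

[13] R. van Handel. Uniform time average consistency of Monte Carlo particle filters. *Stochastic Process. Appl.*, 119:3835–3861, 2009.

[14] Y. Hong, J. Guo, and A. Lucas. Quantum memory at nonzero temperature in a thermodynamically trivial system. *arXiv:2403.10599*, 2024.

[15] W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 37:1647–1684, 2009.

[16] F. G. Lacerda, J. M. Renes, and R. Renner. Classical leakage resilience from fault-tolerant quantum computation. *J. Cryptology*, 32:1071–1094, 2019.

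[17] A. Leverrier and G. Zémor. Quantum Tanner codes. *Proc. 63rd IEEE FOCS*, 2022. arXiv:2202.13641.

[18] W. Mou, N. Flammarion, M. J. Wainwright, and P. L. Bartlett. Improved bounds for discretization of Langevin diffusions: Near-optimal rates without convexity. *Bernoulli*, 28:1577–1601, 2022.

[19] P. Panteleev and G. Kalachev. Asymptotically good quantum and locally testable classical LDPC codes. *Proc. 54th ACM STOC*, 2022.

[20] P. Rebeschini and R. van Handel. Can local particle filters beat the curse of dimensionality? *Ann. Appl. Probab.*, 25:2809–2866, 2015.

[21] P. Rebeschini and R. van Handel. Phase transitions in nonlinear filtering. *Electron. J. Probab.*, 20, 2015.

[22] N. Whiteley. Dimension-free Wasserstein contraction of nonlinear filters. *Stochastic Process. Appl.*, 135:31–50, 2021.
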